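# Which Fuzzy Clustering Methods Have Explicit Formulas for Membership Degrees: The Analytic Case with Eleven or More Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy clustering method is described by two functions $A(u)$ and $B(u)$ of the membership degree. For the methods based on $u^m$ and on $u\log u$, the optimal degrees are given by explicit formulas. We ask which other methods have such formulas, built from arithmetic operations, radicals, exponentials, logarithms, and integrals. For analytic $A$ and $B$ with $A'>0$, we find all these methods for each number of clusters $c\ge 11$. The classification fails for $c=10$. If such a method with $c\ge11$ is also strictly convex and never assigns zero degrees, then its degrees are obtained from those of a $u^m$ or $u\log u$ method by rescaling them and applying a polynomial of degree at most four.

**Keywords:** fuzzy clustering, explicit formulas, normalization invariance, Galois theory

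## 1 Formulation of the Problem

**Fuzzy clustering: a brief reminder.** Fuzzy clustering algorithms alternate between updating the typical elements of $c$ clusters and updating the membership degrees. Let $J_i$ be the squared distance from an object to the $i$-th typical element. In the general setting of Kosheleva, Kreinovich, and Kanzawa [13], the degrees of this object minimize

$$\sum_{i=1}^c\bigl(A(u_i)\,J_i+B(u_i)\bigr)\quad\text{subject to}\quad u_i\ge0,\quad \sum_i u_i=1.\tag{1}$$

If all the optimal degrees are positive, then for some Lagrange multiplier $\mu$,

$$A'(u_i)\,J_i+B'(u_i)=\mu\quad(i=1,\dots,c),\qquad \sum_i u_i=1.\tag{2}$$

If some degrees are zero, the others solve the same problem for fewer clusters.

**Why $u^m$ and $u\log u$.** The success of the pairs $(u^m,\beta u^m)$ and $(u,\beta u\log u)$ is explained in [13] by a symmetry. Up to equivalence, they are the only non-trivial pairs for which comparisons of objective values survive multiplying all the degrees by a constant. This property is called *normalization invariance*.

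These pairs also have a computational advantage. Their optimal degrees are proportional to $(J_i+\beta)^{-1/(m-1)}$ and to $e^{-J_i/\beta}$, respectively. This matters, since (2) must be solved for every object on every iteration.

**A natural question.** Explicit solutions are also known for the quadratic term $B(u)=\beta u^2$ [14] and for the polynomial and exponential functions $A(u)$ of Klawonn and Höppner [11, 12]; see [5] for a survey. For more general methods, such as those of [8, 9], one usually finds $\mu$ numerically. Have some formulas been overlooked? In other words, *for which pairs $(A,B)$ can the system (2) be solved explicitly?*

**What is known.** The case $A(u)=u$, $B(u)=\beta u^m$ is known in machine learning as *entmax*. Peters, Niculae, and Martins [15] solve it exactly for $m=3/2$ and remark that this may be impossible for general $m$. Blömer, Brauer, and Bujna [4] prove that the globally optimal *typical elements* for $A(u)=u^2$, $B=0$ cannot always be expressed in radicals. For that method, the system (2) itself is easy.

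The closest work comes from economics. Fabinger and Weyl [7] find demand and cost functions whose equilibrium conditions reduce to equations of degree at most four. After a logarithmic change of variable, their functions are the expressions (4) below, so the idea behind the easy direction of our result is already there. They start with a finite-dimensional class of functions and *define* tractability as reducibility to a polynomial equation. We need to derive both properties from the mere existence of a formula.

**What we do in this paper.** We answer the question for all analytic $A$ and $B$ with $A'>0$ and all $c\ge11$. We do not assume that $A$ and $B$ are themselves given by formulas. More generally, if formulas may use roots of equations of degree at most $n$, where $n\ge4$, we give the complete list for every $c\ge 2n+3$ (Propositions 1 and 2). For each $n$, this threshold is exact (Proposition 3). For convex methods, we then describe those that have formulas for all $c$ (Proposition 4), and we relate those with positive degrees to the two families of [13] (Proposition 5).

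## 2 Our Answer

**Main idea: making roots collide.** The system (2) reduces to one equation for $\mu$. If five of its complex roots can be brought together in a non-degenerate way, then locally it is the general quintic equation, which has no formula.

The given functions $A$ and $B$ need not produce such a collision. However, any formula forces them to satisfy algebraic differential equations, and it continues to work for a whole algebraic family of solutions of these equations. With eleven clusters, this family contains a collision unless the method has a very special form. We then examine the special forms separately.

Throughout the paper, $n\ge4$ is a fixed integer, $J=(J_1,\dots,J_c)$, and $\partial_j=\partial/\partial J_j$.

**Definition 1.**

- A method $(A,B)$ is *regular* if $A$ and $B$ are real-analytic on $(0,1)$ and $A'>0$ there.
- A regular method is *convex* if $A$ and $B$ are continuous on $[0,1]$ and $A''(u)\,t+B''(u)>0$ for all $u\in(0,1)$ and $t>0$.
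- A *branch* for $c\ge2$ clusters is a real-analytic solution $u_1(J),\dots,u_c(J),\mu(J)$ of (2), with $0<u_i<1$, on a non-empty connected open subset of $\mathbb R^c$.
- A *tower* is a finite chain $\mathbb C(J)=L_0\subset L_1\subset\dots\subset L_N$ of fields of meromorphic germs at a point of $\mathbb C^c$, where $L_k=L_{k-1}(\theta_k)$ and each $\theta_k$ satisfies one of the following conditions:
  - (i) $\partial_j\theta_k\in L_{k-1}$ for all $j$;
  - (ii) $\theta_k\neq0$ and $\partial_j\theta_k/\theta_k\in L_{k-1}$ for all $j$;
  - (iii) $\theta_k$ is algebraic over $L_{k-1}$, of degree at most $n$.
- A germ is *explicit* if it belongs to a field of some tower. A branch is *explicit* if the germs of $u_1,\dots,u_c$ at some point are explicit.

*Comment.* This is the classical notion of solvability by quadratures, with equations of degree at most $n$ allowed; see [10]. It covers logarithms, exponentials, all powers, and trigonometric functions and their inverses. For $n=4$, condition (iii) adds nothing to radicals. The formula is only required to hold on some small open set, so our negative results also exclude piecewise formulas.

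Every field in a tower is closed under differentiation. The base point of a tower can be moved to any nearby point. We do this without further comment to avoid the zeros and poles of finitely many non-zero functions.

A convex method has a unique minimizer in (1) whenever all $J_i>0$. By the implicit function theorem, these minimizers form a branch near $J=(1,\dots,1)$.

**Definition 2.**

- A regular method is of *type I* if $A'$ is constant. In this case, we put $h=B'/A'$, $y_i=J_i$, and $z=\mu/A'$.
- It is of *type II* if $A'$ is not constant and $B'=\beta A'+b$ for some constants $\beta$ and $b$. In this case, we put $h=\log A'$, $y_i=\log|J_i+\beta|$, and $z=\log|\mu-b|$.

For both types, the first $c$ equations in (2) give

$$h(u_i)=z-y_i.\tag{3}$$

We begin with the simple direction.

**Proposition 1.** *Let $c\ge2$. Suppose that a method is of type I or II and that, for all $u\in(0,1)$,*

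$$u=\frac1c+H(h(u)),\quad\text{where}\quad H(z)=e^{\omega z}P(z)\quad\text{or}\quad H(z)=e^{\omega z}P(e^{\kappa z}),\tag{4}$$

*for some $\omega,\kappa\in\mathbb C$ and some complex polynomial $P$ of degree at most $n$. Then every branch for $c$ clusters is explicit.*

**Proof of Proposition 1.** By (3) and (4), $u_i=1/c+H(z-y_i)$, so $\sum_iH(z-y_i)=0$. After division by $e^{\omega z}$, this is a polynomial equation of degree $\deg P$ for $z$ or for $e^{\kappa z}$. Its coefficients are explicit. The leading one is a non-zero multiple of a sum $\sum_ie^{-\omega'y_i}$, so it is not identically zero. Hence $z$ is explicit, and so are the $u_i$. ∎

*Examples.* The familiar solvable methods are those in which $u$ is a first-degree polynomial in $e^{\kappa h}$ or in $h$.

| | First degree in $e^{\kappa h}$ | First degree in $h$ |
|---|---|---|
| Type I, $A=u$ | $B=\beta u\log u$ | $B=\beta u^2$ |
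| Type II, $B=\beta A$ | $A=u^m$ and $A=(1-\alpha)u^2+\alpha u$ | $A=e^{\alpha u}-1$ |

For an example of degree two, take $B=0$ and $A'(u)=(\sqrt{1+4u}-1)/2$. Then

$$u_i=\frac{\mu}{J_i}+\frac{\mu^2}{J_i^2},\qquad \mu=\frac{2}{T_1+\sqrt{T_1^2+4T_2}},\qquad T_k=\sum_iJ_i^{-k}.$$

Our main result is the converse.

**Proposition 2.** *Let $c\ge2n+3$. If a regular method has an explicit branch for $c$ clusters, then it is of type I or II and satisfies (4) with $\deg P\le n$.*

**Known results that we will use.**

**(R1)** *Chevalley's theorem* [2, Proposition 5.23]. Let $R_0\subset R$ be finitely generated $\mathbb C$-algebras without zero divisors. There is a non-zero $f\in R_0$ such that every homomorphism $R_0\to\mathbb C$ that does not annihilate $f$ extends to $R$. In particular, if the image of a morphism from a variety to $\mathbb C^k$ has an interior point, then it contains a non-empty Zariski-open set.

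**(R2)** *Rosenlicht's lemmas* [17, Theorem 1 and Proposition 4]. Let $K\subset K'$ be differential fields, both with field of constants $\mathbb C$. Consider Kähler differentials $\sum_j c_j\,dw_j/w_j+dv$ in $\Omega_{K'/K}$, where $c_j\in\mathbb C$, $v\in K'$, and $w_j\in K'\setminus\{0\}$.

- (a) Let $K'/K$ have transcendence degree 1. If two such expressions become elements of $K$ whenever $d$ is replaced by one of the given derivations, then they are linearly dependent over $\mathbb C$.
- (b) If such a differential is zero and the $c_j$ are linearly independent over $\mathbb Q$, then $v$ and all the $w_j$ are algebraic over $K$.

**(R3)** *Ax's theorem* [3, Theorem 3]. If holomorphic germs $\ell_1,\dots,\ell_N$ are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb C(\ell_1,\dots,\ell_N,e^{\ell_1},\dots,e^{\ell_N})$ over $\mathbb C$ is at least $N$ plus the rank of their Jacobian matrix.

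**(R4)** *Uniform position* [1, Chapter III, §1]. The generic hyperplane section of a reduced irreducible complex projective curve of degree $N$ has the full symmetric group $\mathrm{Sym}_N$ as its monodromy (Galois) group.

Let $\mathcal K\subset\{0,\dots,N\}$ contain $0$ and $N$ and have greatest common divisor 1. Applying (R4) to the curve $w\mapsto(w^k)_{k\in\mathcal K}$ shows that $\sum_{k\in\mathcal K}T_kw^k$ has Galois group $\mathrm{Sym}_N$ over $\mathbb C(T)$ when the $T_k$ are independent variables. The same holds if one $T_k$ is replaced by a non-zero constant. See also [6].

We also need a form of the classical Abel–Ruffini obstruction; compare [10]. We write $\mathrm{Alt}_N$ for the alternating group.

**Lemma.** *Let $M\supset\mathbb C(J)$ be a field of meromorphic germs that is closed under differentiation. Let $W$ be a separable polynomial over $M$ of degree $N>n$ whose Galois group contains $\mathrm{Alt}_N$. Then no root of $W$ is explicit.*

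**Proof of the Lemma.** Adjoin the elements $\theta_k$ of a tower to $M$ one by one. It suffices to show that after adjoining one element $\theta$, the Galois group still contains $\mathrm{Alt}_N$.

A transcendental $\theta$ does not change the group. Let $\theta$ be algebraic of degree $r$. In case (i), the germ $\theta-\mathrm{Tr}(\theta)/r$ has zero derivatives, so $\theta\in M$. In case (ii), the germ $\theta^r/\mathrm{Norm}(\theta)$ has zero derivatives, so $\theta^r\in M$. Thus, in all three cases, $\theta$ lies in a Galois extension $M'$ of $M$ whose group is cyclic or has order at most $n!$.

The group of $W$ over $M$ is non-abelian and has order at least $N!/2>n!$. So $W$ does not split over $M'$. Its group over $M'$ is therefore a non-trivial normal subgroup of $\mathrm{Alt}_N$ or $\mathrm{Sym}_N$. Since $N\ge5$, it contains $\mathrm{Alt}_N$, and so does the group over the smaller field $M(\theta)$. ∎

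**Proof of Proposition 2.** Let $L$ be the top field of a tower that contains all the $u_i$. We keep the name $L$ when we extend the tower. We split the clusters into two groups,

$$I_1=\{1,\dots,n+2\},\qquad I_2=\{n+3,\dots,c\},$$

so that $|I_2|\ge n+1$.

**1°. The method satisfies an algebraic differential equation.** Put $p=1/A'$ and $q=-B'/A'$. Then (2) becomes

$$J_i=\mu\,p(u_i)+q(u_i),\qquad\sum_iu_i=1.\tag{5}$$

This expresses $J$ through $\mu$ and any $c-1$ of the $u_i$, so these $c$ functions are local coordinates.

The function $\delta(\mu,u)=\mu p'(u)+q'(u)$ is not identically zero, since otherwise all the $J_i$ would be equal. Put $p_i=p(u_i)$ and $\delta_i=\delta(\mu,u_i)$. These are non-zero germs. From $dJ_i=p_i\,d\mu+\delta_i\,du_i$ and $\sum_i du_i=0$, we get

$$\Sigma\,d\mu=\sum_i\frac{dJ_i}{\delta_i},\quad\text{where}\quad\Sigma=\sum_i\frac{p_i}{\delta_i}.$$

Hence $\Sigma\ne0$, and $\partial_ju_i=-p_i/(\delta_i\delta_j\Sigma)$ for $j\ne i$. It follows that $p_i/p_j=\partial_ju_i/\partial_iu_j\in L$.

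Since $du_1$ and $du_2$ are independent, some $L$-linear combination $X$ of the $\partial_j$ satisfies $Xu_1=1$ and $Xu_2=0$. Then

$$\frac{p'(u_1)}{p(u_1)}=\frac{X(p_1/p_2)}{p_1/p_2}\in L.$$

So we can adjoin $p_1$ by (ii), and then all $p_i\in L$. Next, $B'(u_1)-B'(u_2)=J_2/p_2-J_1/p_1$ lies in $L$. Applying $X$ gives $B''(u_1)\in L$, so we can adjoin $B'(u_1)$ by (i). Now $\mu$ and all the $q(u_i)$ lie in $L$.

Let $\mathcal F$ be the field generated over $\mathbb C$ by the functions $u,p,q$ and all their derivatives. Its elements are meromorphic on a connected complex neighborhood of $(0,1)$. If $f(u_i)\in L$, then $f'(u_i)\in L$ by the chain rule. So each map $f\mapsto f(u_i)$ embeds $\mathcal F$ into the finitely generated field $L$, and $\mathcal F$ is finitely generated.

Choose generators of $\mathcal F$ that begin with $u,p,q$, and add the inverse of a common denominator of their derivatives. We get a tuple $x(u)=(u,p(u),q(u),\dots)\in\mathbb C^s$ for which

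$$x'=Q(x),\tag{6}$$

where $Q$ is a polynomial vector field whose first component is 1.

**2°. The formula also works for other solutions of (6).** Let $\Phi_t$ be the local flow of $Q$. We write $u(\xi),p(\xi),q(\xi)$ for the first three coordinates of a point $\xi\in\mathbb C^s$. Let $Y$ be the Zariski closure of the set of points

$$\bigl(\mu(J),x(u_1(J)),\dots,x(u_c(J))\bigr),$$

where $J$ is near the base point. Its coordinate ring $R_0$ is a subring of $L$, so $Y$ is irreducible.

*Claim.* The following holds for all $(\mu^1,\xi_1,\dots,\xi_c)$ in a subset of $Y$ that is dense in the usual topology. At the point $J^1$ with coordinates $J^1_i=\mu^1p(\xi_i)+q(\xi_i)$, there are holomorphic germs $\tilde\mu,t_1,\dots,t_c$, with values $\mu^1,0,\dots,0$, such that $\tilde\mu$ is explicit and

$$J_i=\tilde\mu\,p(\Phi_{t_i}\xi_i)+q(\Phi_{t_i}\xi_i),\qquad\sum_iu(\Phi_{t_i}\xi_i)=1.\tag{7}$$

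To prove this, we use Taylor series, as in Seidenberg's embedding theorem [18]. The condition (i), (ii), or (iii) on $\theta_k$ involves finitely many elements of $L_{k-1}$. In case (iii), these are the coefficients of the monic minimal polynomial. Write each of these elements as a ratio of polynomials in $J,\theta_1,\dots,\theta_{k-1}$. Also write $\mu$ as a ratio of polynomials in $J$ and all the $\theta_k$.

Let $R\subset L$ be generated by $R_0$, the $\theta_k$, the inverses of all these denominators, and the inverses of the $\theta_k$ of kind (ii). By (5), $R$ contains $J$. After inverting a common denominator of the derivatives of its generators, we may assume that $R$ is closed under differentiation.

By (R1), evaluation at any point of some non-empty Zariski-open subset of $Y$ extends to a homomorphism $\varphi:R\to\mathbb C$. Such a subset is dense in the usual topology, since $Y$ is irreducible. For $f\in R$, put

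$$\tilde f=\sum_\alpha\varphi(\partial^\alpha f)\,\frac{(J-J^1)^\alpha}{\alpha!}.$$

The derivatives of the generators of $R$ are polynomials in these generators. By induction, $\partial^\alpha f$ is a polynomial in them of degree $O(|\alpha|+1)$, and the absolute values of its coefficients add up to at most $C^{|\alpha|+1}|\alpha|!$, where $C$ depends on $f$. So the series converges near $J^1$.

The map $f\mapsto\tilde f$ is a ring homomorphism. It commutes with the $\partial_j$, fixes the $J_i$, and sends invertible elements to non-zero germs. Hence the $\tilde\theta_k$ form a tower that contains $\tilde\mu$.

The image $\tilde x_i$ of $x(u_i)$ has the value $\xi_i$ at $J^1$ and satisfies $d\tilde x_i=Q(\tilde x_i)\,d\tilde u_i$. Thus $\tilde x_i=\Phi_{t_i}\xi_i$, where $t_i=\tilde u_i-u(\xi_i)$. Now (7) is the image of (5), and the claim follows.

**3°. Roots collide unless a Wronskian vanishes.** From now on, a prime on a function of $(\mu,u)$ denotes $\partial/\partial u$. Put

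$$D=\frac{\partial}{\partial\mu}-\frac p\delta\,\frac{\partial}{\partial u},\qquad\gamma_k=D^ku.$$

The operator $D$ differentiates with respect to $\mu$ while $\mu p+q$ is held fixed. So, when $u_i$ is found from the $i$-th equation of (5) as a function of independent variables $\mu$ and $J_i$,

$$\frac{\partial^ku_i}{\partial\mu^k}=\gamma_k,\qquad\frac{\partial}{\partial J_i}\frac{\partial^ku_i}{\partial\mu^k}=\frac{\gamma_k'}{\delta}.\tag{8}$$

Replacing $\partial/\partial u$ by the derivative along $Q$ defines $\delta$, $\gamma_k$, and $\gamma_k'$ as polynomials in $\mu$, $\xi$, and $1/\delta$. Then (8) holds along every trajectory of (6), wherever $\delta\ne0$.

We will prove that *the Wronskian of $\gamma_0',\dots,\gamma_{n+1}'$ with respect to $u$ vanishes identically in $(\mu,u)$.* Suppose that it does not. Then these functions of $u$ are linearly independent for generic $\mu$. So neither of the determinants

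$$\Delta_1=\det\bigl(\gamma_k'(\mu,u_i)\bigr)_{0\le k\le n+1,\ 1\le i\le n+2},\qquad\Delta_2=\det\bigl(\gamma_k'(\mu,u_i)\bigr)_{0\le k\le n,\ n+3\le i\le2n+3}$$

vanishes identically. Each of them involves at most $c-1$ of the $u_i$. We can therefore choose the base point so that $\Delta_1$, $\Delta_2$, and all the $\delta_i$ are non-zero there. Let $\mu^0$ and $u_i^0$ be the values at this point.

For $l=1,2$, let $Y_l$ be the Zariski closure of the set of tuples $(x(u_i))_{i\in I_l}$, where each $u_i$ is near $u_i^0$ and $\sum_{I_l}u_i=\sum_{I_l}u_i^0$. The two groups of degrees can be varied independently while $\mu$ stays fixed, so

$$\{\mu^0\}\times Y_1\times Y_2\subset Y.$$

Let $Y_l^\circ$ be the part of $Y_l$ on which $\Delta_l$ and all the $\delta_i$, $i\in I_l$, are non-zero for $\mu=\mu^0$. Consider the maps

$$\psi_1=\Bigl(\sum_{i\in I_1}\gamma_k(\mu^0,\xi_i)\Bigr)_{k=1}^{n+1}:Y_1^\circ\to\mathbb C^{n+1},\qquad\psi_2=\Bigl(\sum_{i\in I_2}\gamma_k(\mu^0,\xi_i)\Bigr)_{k=1}^{n}:Y_2^\circ\to\mathbb C^{n}.$$

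Since $\gamma_0=u$ and $\Delta_l\ne0$ at the base point, both images have interior points. By (R1), they contain non-empty Zariski-open sets $O_1$ and $O_2$.

Choose $v\in O_2$ such that $-v$ lies in the projection of $O_1$ to the first $n$ coordinates, and fix a point of $\psi_2^{-1}(v)$. For all but finitely many $\tau\in\mathbb C$, we have $(-v,\tau)\in O_1$. A suitable $\tau$ thus gives a point $(\mu^0,\xi_1^*,\dots,\xi_c^*)\in Y$ at which $\Delta_2\neq0$, all $\delta_i\ne0$, and

$$\sum_i\gamma_0=1,\qquad\sum_i\gamma_k=0\quad(1\le k\le n),\qquad\sum_i\gamma_{n+1}\ne0.\tag{9}$$

Put $J_i^*=\mu^0p(\xi_i^*)+q(\xi_i^*)$. For $(\mu,J,\xi)$ near $(\mu^0,J^*,\xi^*)$, the equation $J_i=\mu\,p(\Phi_{t_i}\xi_i)+q(\Phi_{t_i}\xi_i)$ has a unique small solution $t_i$, because $\delta_i\neq0$. Define

$$S(\mu,J,\xi)=\sum_iu(\Phi_{t_i}\xi_i)-1.$$

By (8) and (9), $S(\cdot,J^*,\xi^*)$ has a zero of order exactly $n+1$ at $\mu^0$. The Weierstrass preparation theorem gives $S=V\cdot W$, where $V$ has no zeros and

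$$W=(\mu-\mu^0)^{n+1}+\sum_{k=0}^na_k(J,\xi)\,(\mu-\mu^0)^k,\qquad a(J^*,\xi^*)=0.$$

At $(J^*,\xi^*)$, we have $\partial_iS\equiv V\,\partial_iW$ modulo $(\mu-\mu^0)^{n+1}$. By (8) and $\Delta_2\ne0$, the functions $\partial_iS$ span all residues modulo this power. Hence $\partial a/\partial J$ has rank $n+1$ there.

Fix a small polydisc $\Pi$ around $J^*$. By the implicit function theorem, for every $\xi$ close enough to $\xi^*$, there is a point of $\Pi$ at which $a(\cdot,\xi)$ vanishes and has rank $n+1$. So all small loops near $0$ in the space of coefficients lift to $\Pi$. Such loops produce all permutations of the roots. Therefore, for this $\xi$, the Galois group of $W$ over the field of meromorphic functions on $\Pi$ is $\mathrm{Sym}_{n+1}$.

Now apply the claim of 2° at a point close to $(\mu^0,\xi^*)$. By (7), the explicit germ $\tilde\mu$ is a root of $W$. This contradicts the Lemma, so the Wronskian vanishes.

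**4°. The method is of type I or II.** Suppose that it is of neither type. Then $p'\not\equiv0$, and $\nu=-q'/p'$ is not constant. Indeed, $\nu\equiv b$ would give $q=-bp-\beta$, that is, $B'=\beta A'+b$.

Regard the $\gamma_k$ as rational functions of $\mu$ over the field $\mathcal F$. Since $\delta=p'\cdot(\mu-\nu)$, the function $\gamma_1=-p/\delta$ has a simple pole at $\mu=\nu$. Since $\nu'\ne0$, the operator $\partial/\partial u$ raises the order of a pole at $\nu$ by exactly 1, and $D$ raises it by exactly 2. So $\gamma_0'=1$, and $\gamma_k'$ has a pole of order $2k$ for $k\ge1$.

By 3°, the functions $\gamma'_0,\dots,\gamma'_{n+1}$ are linearly dependent over the constants of $\partial/\partial u$ in $\mathcal F(\mu)$, that is, over $\mathbb C(\mu)$. A non-zero element of $\mathbb C(\mu)$ has neither a zero nor a pole at the non-constant $\nu$. So the pole of highest order in this dependence cannot cancel, which is a contradiction.

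Thus the method is of type I or II. The function $h$ is not constant, by (3). For both types, direct substitution gives

$$D=\frac{\partial}{\partial\mu}+\frac{dz}{d\mu}\cdot\frac1{h'(u)}\,\frac{\partial}{\partial u}.$$

Let $g$ be a local inverse of $h$. By induction, $\gamma_k=\sum_{j\le k}c_{kj}(\mu)\,g^{(j)}(h(u))$, where $c_{kk}=(dz/d\mu)^k\ne0$. So 3° shows that $g',\dots,g^{(n+2)}$ are linearly dependent over $\mathbb C$. In other words, $g'$ satisfies a linear differential equation with constant coefficients of order at most $n+1$. Therefore

$$H(z):=g(z)-\frac1c=\sum_{\omega\in\Lambda}P_\omega(z)\,e^{\omega z}$$

for a finite set $\Lambda\subset\mathbb C$ of *frequencies* and non-zero polynomials $P_\omega$. By analyticity, $u=1/c+H(h(u))$ holds on all of $(0,1)$.

**5°. The function $H$ has one of the two forms in (4).** Write $H(z-y)=\sum_\alpha e_\alpha(z)f_\alpha(y)$, where $\alpha=(\omega,j)$ with $0\le j\le\deg P_\omega$, and

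$$e_\alpha(z)=z^je^{\omega z},\qquad f_\alpha(y)=\frac1{j!}\,P_\omega^{(j)}(-y)\,e^{-\omega y}.$$

At most one $f_\alpha$ is constant, namely the one with $\omega=0$ and $j=\deg P_0$. Number the others $f_1,\dots,f_r$. Their derivatives are linearly independent. Their number $r$ is the order of the minimal constant-coefficient equation for $H'$, so $r\le n+1$. The constraint $\sum_i u_i=1$ takes the form

$$\sum_iH(z-y_i)=\sum_\alpha T_\alpha\,e_\alpha(z)=0,\qquad T_\alpha=\sum_if_\alpha(y_i).\tag{10}$$

Let $K_0$ be the field generated over $\mathbb C$ by all the $y_i$ and all the $e^{\omega y_i}$ with $\omega\in\Lambda\cup\{1\}$. It contains $J$ and the $T_\alpha$, and it is closed under differentiation. By 1°, we can extend our tower so that it contains $z$ and all the $e_\alpha(z)$. Put $K_k=K_0(\theta_1,\dots,\theta_k)$.

Suppose that $H$ has neither of the two forms, for any degree of $P$. Then $|\Lambda|\ge2$. Moreover, either some $P_\omega$ is not constant, or the differences of the frequencies do not generate a cyclic group. Accordingly, the ratios $e_\alpha(z)/e_{\alpha'}(z)$ include one of the following pairs:

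- (A) $z$ and $w=e^{\lambda z}$, with $\lambda\ne0$;
- (B) $w_1=e^{\lambda_1z}$ and $w_2=e^{\lambda_2z}$, with $\lambda_1,\lambda_2$ linearly independent over $\mathbb Q$.

We first show that *all the ratios are algebraic over $K_0$*. We descend the tower, following Rosenlicht's approach to transcendental equations [16]. Assume that the ratios are algebraic over $K_k=K(\theta)$, where $K=K_{k-1}$. We must prove that they are algebraic over $K$, and we may assume that $\theta$ is transcendental over $K$.

Let $K'$ be generated over $K$ by $\theta$ and the ratios. It is a differential field of transcendence degree 1 over $K$. In $\Omega_{K'/K}$, put

$$\eta=\frac{dw}w-\lambda\,dz\ \text{ in case (A)},\qquad\eta=\lambda_2\frac{dw_1}{w_1}-\lambda_1\frac{dw_2}{w_2}\ \text{ in case (B)}.$$

Replacing $d$ by any $\partial_j$ turns $\eta$ into 0. So (R2a) gives $\eta=C\,d\theta$ if $\theta$ is of kind (i), and $\eta=C\,d\theta/\theta$ if it is of kind (ii), for some $C\in\mathbb C$. We now apply (R2b).

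- If $\theta$ is of kind (i), then $w$, respectively $w_1$, is algebraic over $K$.
- If $\theta$ is of kind (ii) and we are in case (A), write $1$ and $C$ as integer combinations of numbers that are independent over $\mathbb Q$. Regrouping the logarithmic terms shows that $z$ is algebraic over $K$.
- If $\theta$ is of kind (ii) and we are in case (B), then $\lambda_1,\lambda_2,C$ are dependent over $\mathbb Q$, since otherwise $\theta$ would be algebraic. So $k_0C=k_1\lambda_2-k_2\lambda_1$ for some integers with $k_0\ne0$. Then $w_1^{k_0}\theta^{-k_1}$ and $w_2^{k_0}\theta^{-k_2}$ are algebraic over $K$. Hence so is $w_1$ if $k_1=0$, and so is $w_2^{k_1}w_1^{-k_2}$ if $k_1\neq0$.

In every case, some non-constant function of $z$ is algebraic over $K$, and thus so are its partial derivatives. So the gradient of $z$ is proportional to a vector whose entries are algebraic over $K$. Differentiating (10) gives

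$$\sum_{\alpha=1}^rf_\alpha'(y_i)\,e_\alpha(z)=-H'(z-y_i)=-\frac{\partial z}{\partial y_i}\sum_jH'(z-y_j).\tag{11}$$

The matrix $(f_\alpha'(y_i))_{\alpha,i\le r}$ is invertible over $K_0$. Hence the ratios of $e_1(z),\dots,e_r(z)$ are algebraic over $K$. The remaining $e_\alpha(z)$, if there is one, is a $K_0$-linear combination of these by (10). This completes the descent.

Next, let $\ell_1,\dots,\ell_N$ be a basis of the $\mathbb Q$-span of the linear forms $\omega y_i$, $\omega\in\Lambda\cup\{1\}$. Their Jacobian matrix has rank $c$. The field $\mathbb C(\ell,e^\ell)$ has transcendence degree at most $c+N$, and all elements of $K_0$ are algebraic over it.

In case (A), add $\lambda z$ to the list $\ell$. The transcendence degree remains at most $c+N$. In case (B), add $\lambda_1z$ and $\lambda_2z$. The transcendence degree is then at most $c+N+1$. In both cases, (R3) shows that the enlarged list is dependent over $\mathbb Q$ modulo constants. So $z$ is an affine function of $y_1,\dots,y_c$.

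By (11), the ratio $H'(z-y_1)/H'(z-y_2)$ is then constant. The arguments $z-y_1=h(u_1)$ and $z-y_2=h(u_2)$ vary independently, so $H'$ is constant. This contradicts $|\Lambda|\ge2$.

**6°. The degree of $P$ is at most $n$.** If $|\Lambda|=1$, we use the first form in (4) and put $w=z$. Otherwise, we use the second form and put $w=e^{\kappa z}$. Here we choose $\omega$ and $\kappa$ so that $P(0)\ne0$ and the exponents occurring in $P$ have greatest common divisor 1.

Let $N=\deg P$, and suppose that $N>n$. By (10), the explicit germ $w$ is a root of

$$W=\sum_{k\in\mathcal K}T_kw^k,$$

where $\mathcal K$ contains $0$ and $N$ and has greatest common divisor 1. By the Lemma, it suffices to show that the Galois group of $W$ over $K_0$ contains $\mathrm{Alt}_N$.

Let $K^{(l)}$ be the field generated by those generators of $K_0$ that have $i\in I_l$. The fields $K^{(1)}$ and $K^{(2)}$ involve disjoint sets of variables, so they are algebraically independent over $\mathbb C$. Split each coefficient accordingly: $T_k=T_k^{(1)}+T_k^{(2)}$.

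Since $|I_l|\ge r$, the $r$ non-constant sums $T_k^{(l)}$ have a Jacobian matrix of rank $r$, so they are algebraically independent. Extend them to a transcendence basis of $K^{(l)}$, and let $E_l$ be the field generated by this basis. Let $\overline E_l$ be its algebraic closure inside an algebraic closure of $K_0$. The field $\overline E_1\overline E_2$ contains $K_0$. It is Galois over $E_1E_2$, with group $\Gamma_1\times\Gamma_2$, where $\Gamma_l=\mathrm{Gal}(\overline E_l/E_l)$.

Each of the three fields $E_1E_2$, $\overline E_1E_2$, and $E_1\overline E_2$ is purely transcendental over an algebraically closed field containing $\mathbb C$. In each of them, the non-constant $T_k$ can be taken among the independent generators, in place of the $T_k^{(1)}$ or the $T_k^{(2)}$. So, by (R4), $W$ has the group $\mathrm{Sym}_N$ over all three fields.

The group of $W$ over $\overline E_1\overline E_2$ is thus normal in $\mathrm{Sym}_N$. If it were trivial, all the roots would lie in $\overline E_1\overline E_2$. Each of the commuting groups $\Gamma_1$ and $\Gamma_2$ would then induce all permutations of the roots, which is impossible. So this group contains $\mathrm{Alt}_N$, and so does the group over the smaller field $K_0$. This contradiction shows that $N\le n$. ∎

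*Comment.* Here are two consequences for $n=4$ and $c\ge11$.

- Let $A=u$ and $B=\beta u^m$, with $m>1$ and $\beta>0$. The inverse of $h$ is proportional to $z^{1/(m-1)}$. So power-regularized clustering, and with it entmax, has an explicit branch exactly when $m\in\{2,\ 3/2,\ 4/3,\ 5/4\}$.
- Let $A=u^m$ and $B=\beta u\log u$, with $m>1$ and $\beta\ne0$. This method is of neither type. So combining the two most effective functions gives a method with no explicit branch.

**Ten clusters are not enough.** The bound $2n+3$ came from counting the equations in (9). It turns out to be exact.

**Proposition 3.** *For $c=2n+2$, there is a convex method that does not satisfy (4), although all its branches for $c$ clusters are explicit.*

**Proof of Proposition 3.** Take $A(u)=u$ and

$$B'(u)=\log\tan\alpha(u),\qquad\alpha(u)=\frac{\pi(u+1)}{c+1}.$$

On $[0,1]$, the function $\alpha$ increases and takes values in $(0,\pi/2)$. So this is a convex method of type I.

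Put $w=e^\mu$ and $s_j=e^{-J_j}$. Then (2) gives $\tan\alpha(u_j)=ws_j$ and $\sum_j\alpha(u_j)=\pi$. Hence the product $\prod_j(1+\mathrm i\,ws_j)$ is real. In terms of the elementary symmetric polynomials $\sigma_k$, this means that

$$\sum_{k=0}^n(-1)^k\,\sigma_{2k+1}(s_1,\dots,s_c)\,w^{2k}=0.$$

This equation has degree $n$ in $w^2$. So $w$ is explicit, and so are the degrees $u_j=\frac{c+1}\pi\arctan(ws_j)-1$.

On the other hand, the derivative of the inverse of $h$ is a non-zero multiple of $1/\cosh z$. This function has poles, while every $H$ in (4) is entire. ∎

**What if we want formulas for all numbers of clusters?** The condition (4) depends on $c$. In practice, the same method is used with different numbers of clusters.

**Proposition 4.** *For a convex method, the following are equivalent:*

1. *For every $c\ge2$, all branches are explicit.*
2. *There are explicit branches for two different values of $c$, both at least $2n+3$.*
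3. *The method is of type I or II and $u=g(h(u))$ on $(0,1)$, where*

$$g(z)=\sum_{k=0}^ng_kz^k\qquad\text{or}\qquad g(z)=\sum_{k=-j}^{n-j}g_ke^{k\kappa z}$$

*for some complex numbers $g_k,\kappa$ and some integer $j$ with $0\le j\le n$.*

**Proof of Proposition 4.** Under condition 3, the function $g-1/c$ has one of the forms in (4) for every $c$. So condition 1 follows from Proposition 1. Condition 1 implies condition 2, because convex methods have branches.

Assume condition 2. Proposition 2 gives two functions $H$ that differ by a non-zero constant. So $0$ is a frequency of at least one of them. If this function has the first form in (4), then $\omega=0$. If it has the second form, then $\omega=-j\kappa$ for some integer $j$ with $0\le j\le n$. Adding the corresponding constant $1/c$ gives condition 3. ∎

**Back to $u^m$ and $u\log u$.** Nonlinear functions were introduced in order to avoid crisp solutions. If we require all the degrees to be positive, then only polynomial distortions of the normalization-invariant methods remain.

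**Proposition 5.** *Suppose that a convex method has positive optimal degrees for all $c$ and all positive $J_1,\dots,J_c$. Suppose also that it has an explicit branch for one $c\ge2n+3$. Then there exist*

- *a real polynomial $P$ of degree at most $n$ with $P(0)=0$, and*
- *a method $(u,\beta u\log u)$ with $\beta>0$, or $(u^m,\beta u^m)$ with $m>1$ and $\beta\ge0$,*

*such that, for all $c$ and all positive $J_1,\dots,J_c$, the optimal degrees are*

$$u_i=P(\tau\,v_i).$$

*Here the $v_i$ are the optimal degrees of the second method, and the factor $\tau>0$ does not depend on $i$.*

**Proof of Proposition 5.** By Proposition 2, the method is of type I or II, and $u=g(h(u))$ for $g=1/c+H$. Convexity implies that $h$ is strictly increasing, and that $\beta\ge0$ for type II.

Take three clusters, with $J_1=J_2=1$ and $J_3\to\infty$. All the degrees are positive, so (3) holds. It gives $u_1=u_2<1/2$ and

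$$h(u_3)\le h(1/2)+y_1-y_3\to-\infty.$$

Hence $g(z)\to0$ as $z\to-\infty$. A non-zero trigonometric sum does not tend to zero. Looking at the dominant terms of $g$, we conclude that all its frequencies have positive real parts.

So $H=g-1/c$ has the frequency $0$ and at least one other frequency. It must therefore have the second form in (4), and its frequencies are multiples $k\kappa$, where $k$ ranges over an integer interval of length $n$ that contains $0$. After changing the sign of $\kappa$ if necessary, $\operatorname{Re}\kappa>0$ and

$$g(z)=P(e^{\kappa z}),\qquad P(0)=0,\quad\deg P\le n.$$

Since $g$ is real on an interval, its set of frequencies is closed under complex conjugation. This forces $\kappa$ to be real, and then $P$ is real as well.

By (3), $u_i=P(e^{\kappa z}\,e^{-\kappa y_i})$. For type I, the values $e^{-\kappa y_i}=e^{-\kappa J_i}$ are proportional to the optimal degrees of $(u,\kappa^{-1}u\log u)$. For type II, the values $e^{-\kappa y_i}=(J_i+\beta)^{-\kappa}$ are proportional to the optimal degrees of $(u^m,\beta u^m)$ with $m=1+1/\kappa$. ∎

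*Comment.* We have not classified the additional methods that appear for $c\le2n+2$. Our results also do not cover formulas that use further special functions, such as Lambert's $W$.

## References

1. E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, Vol. I, Springer, New York, 1985.
2. M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*, Addison-Wesley, Reading, Massachusetts, 1969.
3. J. Ax, "On Schanuel's conjectures", *Annals of Mathematics* 93 (1971), 252–268.
4. J. Blömer, S. Brauer, and K. Bujna, "Complexity and approximation of the fuzzy K-means problem", arXiv:1512.05947.
5. C. Borgelt, "Objective functions for fuzzy clustering", in: *Computational Intelligence in Intelligent Data Analysis*, Springer, Berlin, 2013.
6. A. Esterov, "Galois theory for general systems of polynomial equations", *Compositio Mathematica* 155 (2019), 229–245.
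7. M. Fabinger and E. G. Weyl, "Functional forms for tractable economic models and the cost structure of international trade", arXiv:1611.02270.
8. Y. Kanzawa, "Power-regularized fuzzy c-means clustering with a fuzzification parameter less than one", *Journal of Advanced Computational Intelligence and Intelligent Informatics* 20 (2016), 561–570.
9. Y. Kanzawa and S. Miyamoto, "Regularized fuzzy c-means clustering and its behavior at point of infinity", *Journal of Advanced Computational Intelligence and Intelligent Informatics* 23 (2019), 485–492.
10. A. Khovanskii, *Topological Galois Theory: Solvability and Unsolvability of Equations in Finite Terms*, Springer, Heidelberg, 2014.
11. F. Klawonn and F. Höppner, "What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier", in: *Advances in Intelligent Data Analysis V*, Springer, Berlin, 2003, 254–264.
12. F. Klawonn and F. Höppner, "An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results", in: *Proceedings of EUSFLAT 2003*, 730–734.
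13. O. Kosheleva, V. Kreinovich, and Y. Kanzawa, "Why $u^m$ and $u\cdot\log(u)$ are the most effective nonlinear functions in fuzzy clustering: theoretical explanation of the empirical fact".
14. S. Miyamoto, H. Ichihashi, and K. Honda, *Algorithms for Fuzzy Clustering*, Springer, Berlin, 2008.
15. B. Peters, V. Niculae, and A. F. T. Martins, "Sparse sequence-to-sequence models", in: *Proceedings of ACL 2019*; arXiv:1905.05702.
16. M. Rosenlicht, "On the explicit solvability of certain transcendental equations", *Publications Mathématiques de l'IHÉS* 36 (1969), 15–22.
17. M. Rosenlicht, "On Liouville's theory of elementary functions", *Pacific Journal of Mathematics* 65 (1976), 485–492.
18. A. Seidenberg, "Abstract differential algebra and the analytic case", *Proceedings of the American Mathematical Society* 9 (1958), 159–164.
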